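\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{On $\epsilon$-Capacity Formulation with Stationary Inputs and a Complete Low-Noise Expansion for a Bit-Patterned Media Recording Channel Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen and Armand showed that the capacity of a finite-alphabet consistent stationary and ergodic channel is the supremum $C_{SE}$ of the information rates of stationary and ergodic inputs. We extend their theorem to every error probability $\epsilon\in(0,1)$. The $\epsilon$-capacity is at most $C_{SE}+\Delta/(1-\epsilon)$, where $\Delta$ measures the conditional dependence among long output blocks, and the coefficient $1/(1-\epsilon)$ is optimal for each $\epsilon$. If such a channel is driven by a stationary finite-alphabet state independent of the input, then $\Delta=0$, the strong converse holds and the supremum is attained. In general both conclusions can fail.

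We then turn to the dependent insertion-deletion model of bit-patterned media recording, whose capacity was known up to an error $O(p^2)$ at noise level $p$. For any fixed positive ratio of the insertion and deletion probabilities, we prove an asymptotic expansion to all orders in $p$ and $\ln p$, and we evaluate the missing $p^2$ term.
\end{abstract}

\section{Background}

Whether stationary inputs suffice to describe the limits of a channel with memory is among the oldest questions of information theory. Suppose first that sufficiently separated outputs are independent given the input, as in Feinstein's finite-memory channels \cite{Fei}. Then Breiman \cite{Bre} showed that a stationary and ergodic (SE) input attains the capacity, and Wolfowitz proved the strong converse, which he also obtained for indecomposable channels \cite{Wol}.

Coding theorems at vanishing error probability hold much more widely \cite{Par,GO,Kie}. In the Shannon-theoretic framework, Nguyen and Armand \cite[Theorem 11]{NA} proved that every finite-alphabet consistent SE channel has capacity
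\begin{equation}\label{eq:NA}
C=C_{SE}:=\sup_{\text{SE }\mu}\bar I(\mu),
\end{equation}
where $\bar I(\mu)$ is the mutual information rate of the input $\mu$. No mixing of the output is assumed. The formula does not say what happens at a fixed error probability, or whether the supremum is a maximum. Our first aim is to answer these questions.

Our second aim is to evaluate \eqref{eq:NA} at low noise, to every order, for the recording channel that motivated \cite{NA}. Following Muroga's treatment of invertible memoryless channels \cite{Mur}, we write the conditional entropy rate as approximately the mean of a function $\phi$ of the \emph{output}. An input with output law $\nu$ then has
\[
\bar I\approx\bar H(\nu)-\int\phi\,d\nu ,
\]
where $\bar H$ is the entropy rate. Maximizing over all stationary $\nu$ is an eigenvalue problem, and it gives an upper bound of the dual type (see e.g.\ \cite{Hul}). Most of the work lies in showing that some input nearly produces the maximizing $\nu$.

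\subsection{Mathematical Conventions}

Information is measured in nats unless stated otherwise, $h_2$ is the binary entropy function, and $T$ is the left shift. Intervals consist of integers. Stationary measures are identified with their two-sided extensions. We write $\mu(f)=\int f\,d\mu$. For a signed measure $\sigma$, $\|\sigma\|_B$ is the $\ell^1$ norm of its marginal on the coordinates in $B$. The independent and uniformly distributed (i.u.d.) binary process has law $u$, and norms $\|f\|_q$ of functions refer to $u$.

As $p\to0$, $\tO(t)$ denotes a quantity bounded in absolute value by $t$ times a fixed power of $\ln(1/p)$. A quantity is \emph{negligible} if it is $O(p^M)$ for every $M$.

\subsection{Definitions}

All alphabets are finite. Fix integers $\lambda_\pm\ge0$ and put $\lambda=\lambda_-+\lambda_+$. A channel is a sequence of kernels $W_n(y^n|x_{1-\lambda_-}^{n+\lambda_+})$. It is \emph{consistent and stationary} in the sense of \cite{NA} if, for $1\le i\le j\le n$, the law of $Y_i^j$ under $W_n(\cdot|x)$ is $W_{j-i+1}(\cdot|x_{i-\lambda_-}^{j+\lambda_+})$. It is a \emph{consistent SE channel} if, in addition, each SE input gives an ergodic input-output process.

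Let $I_n(\mu)=I(X_{1-\lambda_-}^{n+\lambda_+};Y^n)$, so that $\bar I(\mu)=\lim I_n(\mu)/n$ for stationary $\mu$. Let $\Gamma_n$ be the maximum of $I_n$ over all inputs. Besides \eqref{eq:NA}, we use the following inequality for consistent SE channels \cite[Appendix B]{NA}:
\begin{equation}\label{eq:block}
C\ge\Gamma_k/(k+\lambda)\qquad(k\ge1).
\end{equation}
Let $M^*(n,\epsilon)$ be the largest size of a code for $W_n$ with average error probability at most $\epsilon$, and set
\[
C_\epsilon=\limsup_{n\to\infty}\frac1n\ln M^*(n,\epsilon).
\]
The \emph{strong converse} states that $C_\epsilon=C$ for all $\epsilon\in(0,1)$.

\subsection{DID Channel Model}

The dependent insertion-deletion (DID) channel of Iyengar, Siegel and Wolf \cite{ISW} is the binary channel $Y_t=X_{t-Z_t}$. The state $Z$ is a binary Markov chain, independent of the input. It moves from $0$ to $1$ with probability $p_i$ (an insertion) and from $1$ to $0$ with probability $p_d$ (a deletion). For $p_i,p_d\in(0,1)$ the capacity does not depend on the initial state, and with $Z$ stationary the channel is consistent SE \cite[Section III-D]{NA}. We take $Z$ stationary, fix $a,b>0$, and write
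\[
p_i=ap,\qquad p_d=bp,\qquad \xi=1-p_i-p_d,\qquad \bar p=\frac{2p_ip_d}{p_i+p_d}.
\]
The stationary law is $\pi=(b,a)/(a+b)$, and
\begin{equation}\label{eq:trans}
\Pr(Z_t=z'|Z_0=z)=\pi(z')+\xi^t\big(\mathbf 1\{z=z'\}-\pi(z')\big).
\end{equation}
We put
\[
R_k=H(Z_k|Z_0)=\sum_z\pi(z)\,h_2\big(\pi(1-z)(1-\xi^k)\big).
\]
The output law of an input $\mu$ is denoted by $\mu W$. This notation extends linearly to signed measures, and $W^k$ is a cascade of $k$ independent DID channels.

Capacity bounds appear in \cite{ISW,MBK,NA}. The most precise low-noise statement known to us is that of \cite[Section VI]{NA}: for $p_i=p_d=p$,
\begin{equation}\label{eq:old}
C=\ln2-\sum_{k\ge1}2^{-k-1}R_k+O(p^2).
\end{equation}
For the ordinary deletion channel, Kanoria and Montanari \cite{KM} obtained an expansion through second order.

\subsection{Summary of Contributions and Structure}

Section \ref{sec:gen} concerns all finite-alphabet consistent SE channels.
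\begin{itemize}
\item Theorem \ref{thm:main} gives $C_\epsilon\le C_{SE}+\Delta/(1-\epsilon)$, where $\Delta$ is the residual memory of Definition \ref{def:delta}. When $\Delta=0$, an SE input attains the capacity. The theorem also shows that bit-symmetric SE inputs suffice for bit-symmetric channels in this class, which was left open in \cite[Section III-C]{NA}.
\item Proposition \ref{prop:state} shows that $\Delta=0$ whenever the memory comes from a stationary finite-alphabet state independent of the input, with no rate of mixing required.
\item Proposition \ref{prop:sharp} shows that the coefficient $1/(1-\epsilon)$ is optimal and that the supremum in \eqref{eq:NA} need not be attained.
\end{itemize}
Sections \ref{sec:low} and \ref{sec:up} give lower and upper bounds on the DID channel capacity that agree to any prescribed power of $p$. Section \ref{sec:exp} converts them into a complete asymptotic expansion, Theorem \ref{thm:exp}. In particular, the error term in \eqref{eq:old} equals $\gamma p^2+O(p^3|\ln p|)$ for an explicit constant $\gamma\approx0.1952$. Section \ref{sec:end} concludes, and the two longer proofs are in the appendices.

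\section{Shannon-Theoretic $\epsilon$-Capacity Formulation}\label{sec:gen}

In this section we introduce the quantity that controls $C_\epsilon-C_{SE}$, state the capacity theorem, and examine its scope and tightness.

\subsection{Residual Memory}

\begin{defn}\label{def:delta}
For a consistent stationary channel, let
\[
\Delta_k=\limsup_{t\to\infty}\frac1{tk}\max_x\Big[\sum_{j=1}^tH\big(Y_{(j-1)k+1}^{jk}\,\big|\,X=x\big)-H\big(Y^{tk}\,\big|\,X=x\big)\Big].
\]
The \emph{residual memory} is $\Delta=\liminf_{k\to\infty}\Delta_k$.
\end{defn}

The bracket is the divergence of $W_{tk}(\cdot|x)$ from the product of its $t$ block marginals. Thus $0\le\Delta\le\ln|\mathcal Y|$.

\subsection{Capacity Theorem}

A binary input or channel is \emph{bit-symmetric} if its law is unchanged when all bits are flipped.

\begin{thm}\label{thm:main}
Every finite-alphabet consistent SE channel has the following properties.
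\begin{enumerate}
\item[(i)] For all $\epsilon\in(0,1)$,
\[
C_{SE}\le C_\epsilon\le C_{SE}+\frac{\Delta}{1-\epsilon}.
\]
\item[(ii)] If $\Delta=0$, there is an SE input $\mu$ with $C_\epsilon=\bar I(\mu)$ for all $\epsilon\in(0,1)$.
\item[(iii)] The supremum in \eqref{eq:NA} is unchanged if taken over all stationary inputs, or over stationary finite-order Markov inputs with positive transition probabilities. For a bit-symmetric channel, the latter can also be taken bit-symmetric.
\end{enumerate}
\end{thm}

Appendix A contains the proof. For (i), we bound the information density by a sum of two terms. The first is a sliding-window sum, which ergodicity forces to concentrate uniformly over all codewords. The second is non-negative and has mean at most about $n\Delta$.

\subsection{Applicability to State-Driven Channels}

Call a channel \emph{state-driven} if
\[
W_n(y^n|x)=\E\prod_{t=1}^nw\big(y_t\,\big|\,x_{t-\lambda_-}^{t+\lambda_+},Z_t\big)
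\]
for a kernel $w$ and a stationary finite-alphabet process $Z$. Channels with a noise source of this kind were studied by Nakamura \cite{Nak}, and the DID channel is an example. They are consistent and stationary. They are ergodic if, for instance, $Z$ is weakly mixing, because the product of an ergodic and a weakly mixing process is ergodic.

\begin{prop}\label{prop:state}
A state-driven channel has $\Delta=0$. Hence, if it is ergodic, it obeys the strong converse and an SE input attains its capacity.
\end{prop}

\begin{IEEEproof}
Given $x$, the output is obtained from $Z$ through a product kernel. By data processing, the divergence in Definition \ref{def:delta} is at most $tH(Z^k)-H(Z^{tk})$. So $\Delta_k\le H(Z^k)/k-\bar H(Z)\to0$.
\end{IEEEproof}

\subsection{Tightness of the Theorem}

\begin{prop}\label{prop:sharp}
(a) For every $\epsilon\in(0,1)$ and $0<\kappa<1/(1-\epsilon)$, some finite-alphabet consistent SE channel has $C_\epsilon>C_{SE}+\kappa\Delta$.

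(b) Some finite-alphabet consistent SE channel has $\bar I(\mu)<C$ for every stationary $\mu$.
\end{prop}

\begin{IEEEproof}
Both examples come from one construction, with $\lambda=0$. Take a memoryless channel $w$, a number $\alpha\in(0,1]$, and for each $r\ge1$ a kernel $w_r$ on pairs of letters that couples two uses of $w$. An input letter is $(c_t,d_t)$, where $c_t\in\{\mathsf L,\mathsf R\}$ and $d_t$ is an input to $w$. The sites $j-r+1$ and $j+r$ form a \emph{pair} of centre $j$ and depth $r$ if $c_{j-r+1}^{j+r}=\mathsf L^r\mathsf R^r$. Each site is in at most one pair. Every integer is declared \emph{active} independently with probability $\alpha$. A pair with an active centre is sent through $w_r$, and every other site through $w$, all independently.

The pairs inside an interval can be read from the input on that interval. A site whose partner lies outside the interval sees an independent copy of $w$. So the channel is consistent and stationary. Its output is a shift-equivariant function of the two-sided input and an independent i.i.d.\ sequence, so it is ergodic.

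(a) We count in bits here. Let $\alpha=1-\epsilon$ and $d=(d',d'')\in\{0,1\}^A\times\{0,1\}^B$, with $B\ge4A/\epsilon$. The channel $w$ adds uniform noise to $d'$ and independently erases $d''$ with probability $1/2$, so its capacity is $B/2$. Call a pair \emph{matched} if its two values of $d''$ agree. On a matched pair, $w_r$ adds the same noise at both sites and erases exactly one copy of $d''$, chosen by a fair coin. On other pairs, $w_r=w\times w$.

Reveal to the receiver the activity variables, which are independent of the input. Reveal also $c$ and the set of matched pairs, which carry at most $2$ bits per site. The channel then becomes a product. A matched pair has capacity $A+B$ if active and $3B/4$ otherwise, and
\[
(1-\epsilon)(A+B)+3\epsilon B/4\le B .
\]
Hence $C\le B/2+2$.

Given the input, each output letter has entropy $A+1$, and so does a whole active matched pair. Conditioning on the activity variables gives $H(Y^n|X=x)\ge n(A+1)(1-\alpha/2)$. Hence $\Delta\le(1-\epsilon)(A+1)/2$.

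Finally, send $c=\mathsf L^r\mathsf R^r$ with all pairs matched. With probability $1-\epsilon$ the centre is active, and each pair then delivers $A+B$ bits without error. Thus $C_\epsilon\ge(A+B)/2$ and $C_\epsilon-C\ge A/2-2$. This exceeds $\kappa\Delta$ for large $A$.

(b) Let $\alpha=1$, and let $w$ add a fair noise bit to a binary $d$. Under $w_r$, let the two noise bits differ with probability $1/(r+2)$. Put $s_r=\ln2-h_2(1/(r+2))$, so that $s_r<\ln2$ and $s_r\to\ln2$. Using $c=\mathsf L^r\mathsf R^r$ and uniform $d$ in \eqref{eq:block} gives $C\ge(s_1+\dots+s_r)/(2r)$, so $C\ge\frac12\ln2$.

For a stationary input $\mu$, let $q_r$ be the probability that $0$ is the centre of a pair of depth $r$. Then $\sum q_r\le1/2$, and the conditional entropy rate is $\ln2-\sum q_rs_r$. Therefore $\bar I(\mu)\le\sum q_rs_r<\frac12\ln2$.
\end{IEEEproof}

\section{DID Channel Capacity Lower Bound}\label{sec:low}

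We treat the two terms of $\bar I(\mu)=\bar H(\mu W)-\bar H(Y|X)$ in turn. Fix an integer $K\ge2$, which controls the accuracy, and let $m=\lceil K\log_2(1/p)\rceil$.

\subsection{The Conditional Entropy}

Let $e_k$ be the indicator of $\{x_0\ne x_1=\dots=x_k\ne x_{k+1}\}$, and let $\chi$ be the indicator of $\{x_1=\dots=x_m\}$. Define
\[
D_k=R_k-kR_1,\qquad g=R_1+\sum_{k\le m}D_ke_k .
\]
Since $0\le R_k\le H(Z_1^k|Z_0)=kR_1$, we have $\|g\|_\infty=\tO(p)$.

\begin{lem}\label{lem:cond}
For every stationary input $\mu$, $\bar H(Y|X)=\sum_{k\ge1}R_k\,\mu(e_k)$, and
\[
0\le\mu(g)-\bar H(Y|X)\le(m+1)R_1\,(\mu W)(\chi).
\]
\end{lem}

\begin{IEEEproof}
Given $x_0^n$, let $t_1<t_2<\cdots$ be the times in $[1,n]$ with $x_t\ne x_{t-1}$. The output is in bijection with $(Z_{t_j})_j$, so its entropy is $\sum_jR_{t_{j+1}-t_j}+O(1)$. The mean of this is $\sum_{k<n}(n-k)R_k\mu(e_k)+O(1)$, which gives the formula. Consequently,
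\[
\mu(g)-\bar H(Y|X)=R_1\Big(1-\sum_{k\le m}k\mu(e_k)\Big)-\sum_{k>m}R_k\mu(e_k).
\]
This is non-negative because $R_k\le kR_1$ and $\sum_kk\mu(e_k)\le1$. The expression in parentheses is the probability that a given site lies in a run longer than $m$. It is therefore at most $(m+1)\mu(x_0=\dots=x_m)$, and the last event forces $Y_1=\dots=Y_m$.
\end{IEEEproof}

In \cite[Lemma 15]{NA}, a formula involving only $\Pr(X_1\ne X_0)$ is stated for all stationary inputs. It agrees with Lemma \ref{lem:cond} when run lengths are geometric, but not in general. For example, the periodic input $00110011\ldots$ with a uniform phase gives $R_2/2$, and the i.u.d.\ input gives $\sum2^{-k-1}R_k$. These differ at order $p$, by \eqref{eq:Dk} below. The upper bound behind \eqref{eq:old} uses that lemma, so we do not rely on \eqref{eq:old}. Theorem \ref{thm:exp} confirms that it is correct.

We now move $g$ to the output side. For a function $f$ of the coordinates $0,\dots,r$, let
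\[
(Vf)(x)=\E f\big((x_{t-Z_t+Z_0})_{0\le t\le r}\big).
\]
Then $Vf$ depends on the coordinates $0,\dots,r+1$, and $\mu(Vf)=(\mu W)(f)$ for stationary $\mu$. The argument of $f$ changes only if $Z$ switches, so $\|Vf-f\|_\infty\le2r(p_i+p_d)\|f\|_\infty$. Set
\begin{equation}\label{eq:phi}
\phi=\sum_{j<K}(1-V)^jg .
\end{equation}
This function depends on the coordinates $0,\dots,m+K$ and has $\|\phi\|_\infty=\tO(p)$. Since $V\phi=g-(1-V)^Kg$, we have, uniformly over stationary $\mu$,
\begin{equation}\label{eq:transfer}
(\mu W)(\phi)=\mu(g)+O(p^K).
\end{equation}

\subsection{The Output Entropy}

For a function $f$ of $x_0^r$, define the pressure
\[
\cP(f)=\max_{\text{stationary }\nu}\big[\bar H(\nu)-\nu(f)\big].
\]
We recall the variational principle for such functions \cite{PT}. Consider the matrix indexed by words of length $r$, with entry $e^{-f(x_0^r)}$ at $(x_0^{r-1},x_1^r)$ and zeros elsewhere. Its Perron eigenvalue is $e^{\cP(f)}$. If $v$ is its right Perron vector, the maximizer is the Markov measure with transition probabilities $e^{-f(x_0^r)-\cP(f)}v(x_1^r)/v(x_0^{r-1})$.

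\begin{lem}\label{lem:gibbs}
If $r=O(\ln(1/p))$ and $\|f\|_\infty=\tO(p)$, all these transition probabilities are $\frac12+\tO(p)$.
\end{lem}

\begin{IEEEproof}
Each entry of the $r$-th power of the matrix comes from a single path, so it lies between $e^{-r\|f\|_\infty}$ and $e^{r\|f\|_\infty}$. Ratios of entries of $v$ are therefore $1+\tO(p)$. Also $|\cP(f)-\ln2|\le\|f\|_\infty$.
\end{IEEEproof}

We would like the output to be the maximizer for $\phi$. The obstacle is that the state remembers its past for about $1/p$ steps. Even under the i.u.d.\ input, the signs $(-1)^{Y_t+Y_{t-1}}$ have covariance $-\frac14\bar p^2\xi^{j-1}$ at lag $j\ge1$, whereas the target has memory $O(\ln(1/p))$. The next result shows that the input can compensate for this to every order.

\begin{prop}\label{prop:match}
For each $p$, let $Q$ be a stationary binary Markov measure of order $O(\ln(1/p))$ whose transition probabilities are all $\frac12+\tO(p)$. For every fixed $M$ there is a stationary input $\mu$, depending on $p$, such that
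\[
\|\mu W-Q\|_{[0,1/p]}=O(p^M),\qquad\bar H(\mu W)\ge\bar H(Q)-O(p^M).
\]
\end{prop}

The proof is in Appendix B. We pass $Q$ through $k=0,1,2,\dots$ copies of the channel and extrapolate polynomially to $k=-1$. The result is a signed measure. On a window somewhat longer than $1/p$, it turns out to be almost positive and almost Markov, and it can then be replaced by a true input.

Apply Proposition \ref{prop:match}, with $M=K$, to the maximizer $Q$ for $\phi$. Theorem \ref{thm:main}(iii), Lemma \ref{lem:cond} and \eqref{eq:transfer} give
\begin{equation}\label{eq:lower}
C\ge\bar H(\mu W)-(\mu W)(\phi)-O(p^K)\ge\cP(\phi)-O(p^K).
\end{equation}

\section{DID Channel Capacity Upper Bound}\label{sec:up}

Let $\phi'=\phi-(m+1)R_1\chi$. By Lemma \ref{lem:cond} and \eqref{eq:transfer}, uniformly over stationary inputs,
\[
\bar I(\mu)\le\bar H(\mu W)-(\mu W)(\phi')+O(p^K)\le\cP(\phi')+O(p^K).
\]
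Let $Q'$ be the maximizer for $\phi'$. Lemma \ref{lem:gibbs} gives $Q'(\chi)\le2(\frac12+\tO(p))^m=O(p^K)$. Hence
\[
\cP(\phi')=\bar H(Q')-Q'(\phi)+(m+1)R_1Q'(\chi)\le\cP(\phi)+O(p^K).
\]
Together with \eqref{eq:NA} and \eqref{eq:lower}, this proves
\begin{equation}\label{eq:pressure}
C=\cP(\phi)+O(p^K).
\end{equation}
Up to this error, the capacity is the logarithm of the Perron eigenvalue of an explicit matrix with $O(p^{-K})$ rows. No optimization over inputs remains.

\section{DID Channel Capacity at Low Noise}\label{sec:exp}

We now expand \eqref{eq:pressure}. Define
\[
\beta=\sum_{k\ge1}\frac{k\ln k}{2^{k+1}}\approx0.8931,\qquad
\gamma=\sum_{k\ge1}\frac{k^2(\ln k-\beta)^2-k(k-3)\ln k}{2^{k+2}}\approx0.1952 .
\]

\begin{thm}\label{thm:exp}
Fix $a,b>0$ and let $p_i=ap$, $p_d=bp$. There are polynomials $c_1,c_2,\dots$, depending only on $a,b$ and with $\deg c_j\le j/2$, such that for every $K\ge2$ the DID channel capacity satisfies, as $p\to0$,
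\begin{equation}\label{eq:all}
C=\ln2-R_1+\sum_{j=1}^{K-1}p^jc_j(\ln p)+O\big(p^K|\ln p|^{\lfloor K/2\rfloor}\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:second}
C=\ln2-\sum_{k\ge1}2^{-k-1}R_k+\gamma\,\bar p^{\,2}+O(p^3|\ln p|).
\end{equation}
\end{thm}

\subsection{Expansion to All Orders}

\begin{IEEEproof}[Proof of \eqref{eq:all}]
By \eqref{eq:phi}, $\phi=R_1+\phi_0$, where
\[
\phi_0=\sum_{k\le m}D_k\psi_k,\qquad\psi_k=\sum_{j<K}(1-V)^je_k .
\]
We expand $D_k$, then $\psi_k$, and then the pressure.

For a small constant $c>0$ and complex $|p|\le c/k$, the ratio $(1-\xi^k)/(kp)$ stays close to $a+b$. Hence
\[
R_k=-2\pi(0)\pi(1)(1-\xi^k)\ln(kp)+B_k(p),
\]
where $B_k$ is analytic on this disc and bounded uniformly in $k$. Also $B_k(0)=0$ and $B_k'(0)=kB_1'(0)$. Cauchy's estimates give, uniformly for $k\le m$,
\begin{equation}\label{eq:Dk}
D_k=-\bar p\,k\ln k+\sum_{2\le j<K}p^j(d_{kj}+d'_{kj}\ln p)+\tO(p^K),
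\end{equation}
with coefficients bounded by a polynomial in $k$.

Next, sum over the state paths in each application of $V$. This writes $\psi_k$ as a linear combination of functions $e_k((x_{\theta(t)})_t)$, where $\theta$ is a non-decreasing index map. The weights are polynomials in $p$, and their absolute values have a bounded sum for complex $|p|\le1/(k+K)$. A term with $j$ switches in total has weight divisible by $p^j$. Its map $\theta$ takes at least $k+2-j$ distinct values on $[0,k+1]$, so its function has $u$-mean at most $2^{j-k-1}$. Cauchy's estimates now give $\psi_k=\sum_{j<K}p^j\psi_{kj}+\tO(p^K)$ in the supremum norm, where $\psi_{kj}$ does not depend on $p$ and
\begin{equation}\label{eq:psi}
\|\psi_{kj}\|_\infty=O(k^j),\qquad\|\psi_{kj}\|_1=O(k^j2^{-k}).
\end{equation}

By the matrix description of the pressure,
\[
\cP(\phi)=\ln2-R_1+\lim_{t\to\infty}\frac1t\ln u\Big(\exp\Big[-\sum_{i<t}\phi_0\circ T^i\Big]\Big).
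\]
We use a bound of F\'eray, M\'eliot and Nikeghbali \cite[Chapter 9]{FMN}. If $t$ random variables are bounded by $A$ and have a dependency graph with degrees less than $G$, then the $r$-th cumulant of their sum is at most $2^{r-1}r^{r-2}tG^{r-1}A^r$ in absolute value. Here $G=2(m+K)+1$ and $GA=\tO(p)$. The cumulant series divided by $t$ thus converges geometrically, uniformly in $t$, and
\begin{equation}\label{eq:cum}
\cP(\phi)=\ln2-R_1+\sum_{r=1}^{K-1}\frac{(-1)^r}{r!}\kappa_r(\phi_0,\dots,\phi_0)+\tO(p^K).
\end{equation}
In this formula, $\kappa_r(f_1,\dots,f_r)$ is the sum over $i_2,\dots,i_r\in\mathbb Z$ of the joint cumulants of $f_1,f_2\circ T^{i_2},\dots,f_r\circ T^{i_r}$ under $u$.

If the arguments depend on $O(k)$ consecutive coordinates, only $O(k^{r-1})$ of these joint cumulants are non-zero. Each is bounded by a constant times the $L^1$ norm of any one argument times the supremum norms of the others. So the remainders in the expansions of $D_k$ and $\psi_k$ contribute $\tO(p^K)$ to \eqref{eq:cum}. Also, by \eqref{eq:psi},
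\[
|\kappa_r(\psi_{k_1j_1},\dots,\psi_{k_rj_r})|\le(k+1)^{O(1)}2^{-k},\qquad k=\max_sk_s .
\]
The sums over $k_1,\dots,k_r\le m$ can therefore be extended to absolutely convergent infinite sums, at a cost $\tO(2^{-m})=\tO(p^K)$.

Collecting powers and using \eqref{eq:pressure} gives \eqref{eq:all} with error $\tO(p^K)$. In \eqref{eq:Dk}, each $\ln p$ comes with at least $p^2$, so $\deg c_j\le j/2$. Asymptotic expansions are unique, so $c_j$ does not depend on $K$. Replacing $K$ by $K+1$ gives the stated error.
\end{IEEEproof}

\subsection{The Second-Order Term}

\begin{IEEEproof}[Proof of \eqref{eq:second}]
Take $K=4$. Under the i.u.d.\ input and given $Z$, the bits $Y_t\oplus Y_{t-1}$ vanish at insertions and are independent and fair elsewhere. An insertion occurs at a given site with probability $\bar p/2$. The event $\{e_k=1\}$ prescribes $k-1$ zeros and two ones among these bits, so
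\[
u(Ve_k)=(uW)(e_k)=2^{-k-1}\big(1+(k-3)\bar p/2\big)+\tO(p^2).
\]
Since $\psi_k=2e_k-Ve_k+\tO(p^2)$, \eqref{eq:Dk} yields
\[
\kappa_1(\phi_0)=\sum_{k\ge1}2^{-k-1}D_k+\bar p^{\,2}\sum_{k\ge1}2^{-k-2}k(k-3)\ln k+\tO(p^3).
\]
Next, $\phi_0=-\bar p\sum_{k\le m}(k\ln k)e_k+\tO(p^2)$. Under $u$ the run lengths $L$ are independent, with $\Pr(L=k)=2^{-k}$ and $\E L=2$. The variance formula for renewal-reward processes gives
\[
\kappa_2(\phi_0,\phi_0)=\bar p^{\,2}\,\frac{\E(L\ln L-\beta L)^2}{\E L}+\tO(p^3).
\]
Substituting in \eqref{eq:cum} and using $\sum k2^{-k-1}=1$ proves \eqref{eq:second} with error $\tO(p^3)$. By \eqref{eq:all} and \eqref{eq:Dk}, this error is $p^3$ times an affine function of $\ln p$, plus $\tO(p^4)$.
\end{IEEEproof}

By Lemma \ref{lem:cond}, the i.u.d.\ rate is at most $\ln2-\sum2^{-k-1}R_k$. Since $\gamma>0$, that input is strictly suboptimal at order $p^2$.

\section{Concluding Remarks}\label{sec:end}

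For finite-alphabet consistent SE channels, stationary inputs determine the $\epsilon$-capacity up to $\Delta/(1-\epsilon)$, and they determine it exactly in the state-driven case. For the DID channel, the resulting formula can be evaluated to every order at low noise. We mention two questions that remain open.

\paragraph{Convergence} Expansion \eqref{eq:all} is asymptotic. Our constants depend on $K$, and we do not know whether the series converges.

\paragraph{Other Error Types} Lemma \ref{lem:cond} uses the fact that every input transition reveals the state. This fails for larger offsets or with substitution errors, so those models need a different local approximation of the conditional entropy.

\section*{Appendix A}

We prove Theorem \ref{thm:main}. The first step is the compactness argument behind semi-uniform ergodic theorems \cite{SS}, applied to a standard deviation.

\begin{lem}\label{lem:unif}
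Consider a consistent SE channel and a real function $f$ of finitely many input and output letters. Let $v_n(x)$ be the standard deviation of $\sum_{i<n}f(T^ix,T^iY)$ when the input is $x$. Then $\max_xv_n(x)=o(n)$.
\end{lem}

\begin{IEEEproof}
Each $v_n$ depends on finitely many letters and is at most $n\max|f|$. For an SE input $\mu$ the joint process is ergodic, so the mean ergodic theorem gives $\mu(v_n)/n\to0$. By ergodic decomposition and bounded convergence, the same holds for every stationary $\mu$.

Stationarity of the channel gives $v_{n+r}(x)\le v_n(x)+v_r(T^nx)$. Averaging over the $r$ ways to cut $[0,n)$ into blocks of length $r$, we get
\[
v_n(x)\le\frac1r\sum_{i<n}v_r(T^ix)+2r\max|f| .
\]
Let $x^{(n)}$ maximize $v_n$. Pass to a subsequence along which $v_n(x^{(n)})/n$ tends to its upper limit and $\frac1n\sum_{i<n}\delta_{T^ix^{(n)}}$ converges weakly. The limit $\mu$ is stationary, and the upper limit is at most $\mu(v_r)/r$ for every $r$. It is therefore zero.
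\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(i) The lower bound follows from \eqref{eq:NA}. For the upper bound, fix $k$. Let $Q_k$ be the capacity-achieving output of $W_k$, so that $D(W_k(\cdot|x)\|Q_k)\le\Gamma_k$ for all $x$.

For $0\le s<k$, take the blocks of length $k$ in $[1,n]$ that start at a site congruent to $s+1$ modulo $k$. Fewer than $2k$ sites are left over. Let $W^{(s)}(\cdot|x)$ be the product of the block marginals of $W_n(\cdot|x)$, and let $Q^{(s)}$ be the product of copies of $Q_k$. In both, give the leftover sites independent uniform letters. Put $\bar Q=\frac1k\sum_sQ^{(s)}$. By concavity of the logarithm,
\[
\ln\frac{W_n(Y|x)}{\bar Q(Y)}\le U+S,\qquad
U=\frac1k\sum_s\ln^+\frac{W_n(Y|x)}{W^{(s)}(Y|x)},\qquad
S=\frac1k\sum_{i=0}^{n-k}f(T^ix,T^iY),
\]
where $f=\ln(W_k/Q_k)$ if $W_k>0$, and $f=0$ otherwise.

The following estimates are uniform in $x$. We have $\E S\le n\Gamma_k/k$, and $S$ has standard deviation $o(n)$ by Lemma \ref{lem:unif}. The negative part of a log-likelihood ratio has mean at most $1$. Also, $D(W_n(\cdot|x)\|W^{(s)}(\cdot|x))$ exceeds the divergence of the full blocks from the product of their marginals by at most $2k\ln|\mathcal Y|$. Hence $\E U\le n\Delta_k+o(n)$. For $\varrho>\Gamma_k/k$, the inequalities of Chebyshev and Markov give
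\[
\limsup_{n\to\infty}\max_x\Pr(U+S>n\varrho)\le\frac{\Delta_k}{\varrho-\Gamma_k/k}.
\]

We finish with the converse argument of \cite{HN}. Split each decoding set according to whether $W_n(y|x)\le e^{n\varrho}\bar Q(y)$. A code with $M$ words and error at most $\epsilon$ then satisfies
\[
1-\epsilon\le\max_x\Pr(U+S>n\varrho)+e^{n\varrho}/M .
\]
If $\varrho<C_\epsilon$, the last term vanishes along a sequence of optimal codes. Therefore $C_\epsilon\le\Gamma_k/k+\Delta_k/(1-\epsilon)$. Now use \eqref{eq:block}, and let $k\to\infty$ with $\Delta_k\to\Delta$.

(ii) For stationary $\mu$, we have $H(Y^{tk})\le tH(Y^k)$ and $H(Y^{tk}|X)\ge tH(Y^k|X)-tk(\Delta_k+o(1))$. Thus
\[
\bar I(\mu)\le I_k(\mu)/k+\Delta_k .
\]
Take SE inputs whose rates tend to $C$, and let $\mu^*$ be a weak limit point. Since $I_k$ is continuous, $C\le I_k(\mu^*)/k+\Delta_k$ for all $k$. If $\Delta=0$, it follows that $\bar I(\mu^*)\ge C$. The information rate of a stationary input is the average of the rates of its ergodic components \cite{Par}. Each of these is at most $C$, so some component has rate $C$. By (i), $C=C_\epsilon$.

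(iii) We use the Markov approximation argument of Chen and Siegel \cite{CS}. Let $\mu$ be stationary. If the channel is bit-symmetric, average $\mu$ with its flipped version. By concavity, this does not decrease the rate. Next mix in the uniform i.i.d.\ input with a small weight. At an arbitrarily small loss of rate, all words now have positive probability.

Let $\mu_r$ be the Markov measure of order $r$ with the same marginals of length $r+1$ as $\mu$. It has positive transition probabilities, so it is SE, and it inherits bit-symmetry. We have $\bar H(\mu_r)\ge\bar H(\mu)$, and $H(X_1^k|Y_1^k)$ is subadditive in $k$. So for $r\ge k+\lambda$,
\[
\bar I(\mu_r)\ge\bar H(\mu)-\tfrac1kH_\mu(X_1^k|Y_1^k).
\]
The right-hand side tends to $\bar I(\mu)$ as $k\to\infty$.
\end{IEEEproof}

\section*{Appendix B}

We prove Proposition \ref{prop:match}. Throughout, $p$ is sufficiently close to $0$.

\subsection{Setting}

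Let $\ell$ be the order of $Q$ plus $\lceil\ln(1/p)\rceil$. Then $2^\ell$ is at most a fixed power of $1/p$. Put
\[
n=\ell\lceil p^{-5/4}\rceil,\qquad\Lambda=(-4n,4n].
\]
A \emph{cell} is an interval $(j\ell,(j+1)\ell]$, and we identify a set of cells with its union. For a fixed even integer $J$, define the stationary signed measure of mass one
\begin{equation}\label{eq:sigma}
\sigma=\sum_{j<J}Q(1-W)^j=\sum_{k<J}b_k\,QW^k .
\end{equation}
The integers $b_k$ depend only on $J$. By Newton's interpolation formula, $\sum_kb_kP(k)=P(-1)$ for every polynomial $P$ of degree less than $J$.

Call a quantity \emph{small} if, for every $M$, it is $O(p^M)$ for all sufficiently large fixed $J$. Implied constants may depend on $J$. Smallness is preserved by square roots, and by multiplication by a power of $1/p$ that does not depend on $J$.

For $z\in\{0,1\}$, let $W_z$ be the DID channel whose state equals $z$ at all times $t\le0$ and follows the Markov chain afterwards.

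We realize $Q$ as follows. Mark each site independently with a suitable probability $\eta=\tO(p)$. An unmarked site receives a fresh fair bit. A marked site receives a bit whose law depends on the preceding $\ell$ bits, chosen to give the transition probabilities of $Q$. A stretch of $\ell$ unmarked sites erases the past, so this defines the stationary process. It also shows that the covariance of two functions bounded by $1$, on opposite sides of a gap of $\ell^2$ sites, is $O((\ell\eta)^\ell)$. This is negligible.

We realize each state chain by redrawing the state from $\pi$ at \emph{refresh} sites, which occur independently with probability $p_i+p_d$. For $W_z$, refreshes at times $t\le0$ have no effect. In a cascade, a \emph{defect} is a site that is marked or is a refresh site of some chain.

Finally, for a signed measure $\rho$ and a finite set $A$ of cells, let $\rho_A$ be the density of the marginal on $A$ with respect to $u$. Its Hoeffding components \cite{Hoe} are
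\[
\rho^A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\rho_B,\qquad\text{so that}\qquad\rho_A=\sum_{B\subseteq A}\rho^B .
\]
Here $B$ ranges over sets of cells and $|\cdot|$ counts cells. The function $\rho^A$ integrates to zero over any one cell of $A$.

\subsection{Two Estimates for Cascades}

The first estimate controls components with many cells.

\begin{lem}\label{lem:graded}
Fix $k\ge0$ and $q\ge2$. Let $\rho$ be $QW^k$ or, if $k\ge1$, $QW^{k-1}W_z$. Then $\|\rho^A\|_\infty\le1$ for all $A$. For every $i\ge1$ and every family $\mathcal A$ of sets of at least $i$ cells in $\Lambda$,
\[
\Big\|\sum_{A\in\mathcal A}\rho^A\Big\|_q\le p^{i/9}.
\]
\end{lem}

\begin{IEEEproof}
Defects occur independently, with probability $\delta=\tO(p)$. Condition on the marks, refreshes and states. Then $Y_t=X_{\theta(t)}$ for a non-decreasing map $\theta$ with $t-k\le\theta(t)\le t$. Call $t$ \emph{clean} if $[t-k,t]$ contains no defect. For such $t$, the site $\theta(t)$ is unmarked and $\theta(t)=\theta(t-1)+1$.

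The \emph{neighbourhood} of a cell consists of that cell and the two adjacent ones. If it contains no defect, the output on the cell is a copy of fresh fair bits. No other output reads these bits, and no marked site depends on them. The output on the cell is then uniform and independent of all other outputs. So the conditional component indexed by $A$ vanishes unless every cell of $A$ has a defect in its neighbourhood.

Let $N$ be the number of defects in the union of these neighbourhoods. Clean sites read distinct fresh bits, and at most $(k+1)N$ sites of $A$ are not clean. Hence the conditional density on any $B\subseteq A$ is at most $2^{(k+1)N}$.

Select the leftmost cell of $A$, discard it and the two cells that follow it on the line, and repeat. This selects $r=r(A)\ge|A|/3$ cells with disjoint neighbourhoods. A union bound over the position of one defect in each of them gives
\[
\|\rho^A\|_\infty\le2^{3r}\,(3\ell\,2^{k+1}\delta)^r\,(1+2^{k+1}\delta)^{9r\ell}=\vartheta^r,\qquad\vartheta=\tO(p).
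\]
This proves the first claim. At most $(32n)^r$ sets $A$ in $\Lambda$ have $r(A)=r$.

If $\E[G|F]=0$, then $\|F+G\|_q^2\le\|F\|_q^2+(q-1)\|G\|_q^2$ \cite[Proposition 2.1]{Rio}. Apply this with $G$ the sum of the terms that involve the last cell. Then use induction on the number of cells, fixing the contents of the last cell when bounding $G$. The result is
\[
\Big\|\sum_{A\in\mathcal A}\rho^A\Big\|_q^2\le\sum_{A\in\mathcal A}(q-1)^{|A|}\|\rho^A\|_\infty^2\le\sum_{r\ge i/3}(32q^3n\vartheta^2)^r .
\]
Since $n\vartheta^2=\tO(p^{3/4})$, we have $32q^3n\vartheta^2\le p^{2/3}/2$. The sum is thus at most $p^{2i/9}$.
\end{IEEEproof}

By \eqref{eq:sigma}, both bounds also hold for $\sigma$, $\sigma W$ and $\sigma W_z$, up to constant factors. The exponent $i/9$ does not depend on $J$. The second estimate controls components with few cells.

\begin{lem}\label{lem:diff}
For fixed $d$ and $j$, uniformly over sets $A$ of at most $d$ cells,
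\[
\|Q(W-1)^j\|_A\le2^{d\ell}\,\tO(p^j).
\]
\end{lem}

\begin{IEEEproof}
Let $f=(f_1,\dots,f_r)$, $r\le d$, be functions bounded by $1$, each of a word of length $\tO(1)$. Place them on successive intervals. Let $\tau_s$ be the distance from the last site of the $s$-th interval to the first site of the next. Let $F_j(f;\tau)$ be the integral of their product against $Q(W-1)^j$. By the \emph{norm} of a polynomial we mean the sum of the absolute values of its coefficients.

We claim the following, uniformly in $f$. On the region where all $\tau_s>\ell^2+j$, $F_j(f;\tau)$ equals a polynomial in $\xi^{\tau_1},\dots,\xi^{\tau_{r-1}}$, up to a uniformly negligible error. This polynomial has degree at most $j$ in each variable and norm $\tO(p^j)$.

For $j=0$, take the constant $\prod_sQ(f_s)$. For the induction step, condition on the restriction $\zeta$ of the state to the $r$ intervals. Each $f_s$ becomes a function $f_s^\zeta$ of the input on its interval extended by one site to the left. Therefore
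\begin{equation}\label{eq:rec}
F_{j+1}(f;\tau)=\sum_\zeta\Pr(\zeta)\big[F_j(f^\zeta;\tau-\mathbf 1)-F_j(f;\tau)\big].
\end{equation}
Let $\omega(\zeta)$ be the product of the transition probabilities inside the intervals. By \eqref{eq:trans}, $\Pr(\zeta)$ is a polynomial of degree at most one in each $\xi^{\tau_s}$, with norm at most $2^r\omega(\zeta)$. Also $\sum_\zeta\omega(\zeta)=2^r$.

The paths that switch inside some interval have total $\omega$-weight $\tO(p)$. For them, the bracket in \eqref{eq:rec} has norm $\tO(p^j)$. Every other path has a constant value $z_s$ on the $s$-th interval. For such a path, the first term in the bracket is $F_j(f;\tau')$, with $\tau_s'=\tau_s+z_s-z_{s+1}$. Taking the difference multiplies each coefficient by $\xi^h-1$ for an integer $|h|\le rj$, and this factor is $O(p)$. Both kinds of path thus contribute norm $\tO(p^{j+1})$. The negligible error at most doubles. This proves the claim.

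Now group the cells of $A$ into intervals by merging successive cells at distance less than $2\ell^2$. The indicator of a word on $A$ is a product of the form above, so it has integral $\tO(p^j)$. There are at most $2^{d\ell}$ such words.
\end{IEEEproof}

\subsection{Properties of the Signed Input}

\begin{lem}\label{lem:fact}
(a) $\|\sigma W-Q\|_\Lambda$ is small.

(b) Fix $d$ and $c>0$, and let $\rho\in\{\sigma,\sigma W_0,\sigma W_1\}$. Let $A,A'$ be sets of at most $d$ cells, with $A'$ at least $cn$ sites to the right of $A$. Then $\|\rho^{A\cup A'}-\rho^A\rho^{A'}\|_\infty$ is small, uniformly in $A,A'$.
\end{lem}

\begin{IEEEproof}
(a) We have $\sigma W-Q=-Q(1-W)^J$. Given an integer $M$, put $d=9M$. By Lemma \ref{lem:graded}, the components with more than $d$ cells contribute $O(p^M)$. By Lemma \ref{lem:diff}, the others contribute at most $(16n)^d2^{d\ell}\tO(p^J)$. This is $O(p^M)$ for large $J$.

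(b) Let $E,E'$ be events on $A,A'$. It suffices to show that $\rho(E\cap E')-\rho(E)\rho(E')$ is small, because passing to densities and components costs a factor $O(2^{2d\ell})$.

First take $\rho=\sigma$. Define the polynomial
\[
P_E(k)=\sum_{j<J/2}\binom kj\,\big(Q(W-1)^j\big)(E).
\]
By the binomial theorem and Lemma \ref{lem:diff}, $(QW^k)(E)-P_E(k)$ is small for $0\le k<J$. The same holds for $E'$. The source and the $k$ state chains are independent, and each has negligible dependence across a gap of $cn-k$ sites. For the chains, this is because $\xi^{cn-k}$ is negligible. Hence $(QW^k)(E\cap E')-P_E(k)P_{E'}(k)$ is small. The product $P_EP_{E'}$ has degree less than $J$. So, up to small errors, \eqref{eq:sigma} gives
\[
\sigma(E\cap E')=P_E(-1)P_{E'}(-1)=\sigma(E)\sigma(E').
\]

For $\rho=\sigma W_z$, condition on the state $Z$. The preimages $E_Z,E'_Z$ are input events on at most $2d$ cells each, at least $cn/2$ sites apart. By the case just proved, $\rho(E\cap E')=\E[\sigma(E_Z)\sigma(E'_Z)]$ up to a small error. The two factors are bounded functions of the states on $A$ and on $A'$ respectively. Their covariance is negligible by \eqref{eq:trans}.
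\end{IEEEproof}

Next we pass from independence across a gap to conditional independence. The cancellation of low-order Taylor coefficients is in the spirit of entropy rate expansions for hidden Markov chains \cite{HM}.

\begin{lem}\label{lem:markov}
Let $\rho\in\{\sigma,\sigma W_0,\sigma W_1\}$. Let $\Lambda_1,\Lambda_2,\Lambda_3\subseteq\Lambda$ be consecutive intervals of cells, where $\Lambda_2$ has $n$ sites. If $\nu$ is a probability measure on their union and $\|\nu-\rho\|_{\Lambda_1\cup\Lambda_2\cup\Lambda_3}$ is small, then $I_\nu(X_{\Lambda_1};X_{\Lambda_3}|X_{\Lambda_2})$ is small.
\end{lem}

\begin{IEEEproof}
Write $12$ for $\Lambda_1\cup\Lambda_2$, and similarly for the other unions. Attach a variable $t_c$ to each cell $c$, and set
\[
\rho_B(t)=\sum_{A\subseteq B}\rho^A\prod_{c\in A}t_c,\qquad
\Psi(t)=\ln\rho_{123}(t)+\ln\rho_2(t)-\ln\rho_{12}(t)-\ln\rho_{23}(t).
\]
Since $\rho^\emptyset=1$, $\Psi$ has a power series at $t=0$.

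Fix $d$. A monomial of degree at most $d$ involves a set $S$ of at most $d$ cells. Some subinterval of $\Lambda_2$ of length at least $n/(2d+2)$ avoids $S$, and it splits $S$ into a left and a right part. To find the coefficient of the monomial, set $t_c=0$ outside $S$. Suppose that the components factored exactly across this gap. The four densities in $\Psi$ would then have the forms $L_1L_1'$, $L_0L_0'$, $L_1L_0'$ and $L_0L_1'$, with unprimed factors from the left and primed factors from the right. The coefficient would vanish. It is a fixed polynomial in boundedly many components, all of which are bounded. By Lemma \ref{lem:fact}(b), its true value is therefore small. There are $O(n^d)$ such monomials, so their total contribution at $t=\mathbf 1$ is uniformly small.

Now give all $t_c$ a common complex value $t$. Apply Lemma \ref{lem:graded} with arbitrarily large $q$, together with Markov's inequality. Outside a set of negligible $u$-measure, the coefficient of $t^i$ in each of the four densities is at most $p^{i/10}$ in absolute value, for all $i\ge1$. There, the densities stay within $1/2$ of $1$ for $|t|\le p^{-1/10}/3$, so $\Psi$ is analytic and bounded on this disc. By Cauchy's estimates, the terms of degree greater than $d$ contribute $O(p^{(d+1)/10})$ at $t=1$. As $d$ was arbitrary, $\Psi(\mathbf 1)$ is uniformly small outside the exceptional set.

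By Markov's inequality, the four densities of $\nu$ differ from those of $\rho$ by a small amount, outside a set of small $u$-measure. So $\iota=\ln[\nu_{123}\nu_2/(\nu_{12}\nu_{23})]$ is uniformly small outside a set $E$ with $u(E)$ small. Since $\|\rho_{123}\|_2=O(1)$, $\nu(E)$ is also small. For each word $x$ on the union, $\iota(x)\le-\ln\nu(x)$. Hence $E$ contributes at most $\nu(E)\ln(2^{8n}/\nu(E))$ to $\nu(\iota)$, and this is small. Finally, $\nu(\iota)$ is the conditional mutual information in the statement.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:match}}

\begin{IEEEproof}
By Lemma \ref{lem:graded}, $\|\sigma_\Lambda-1\|_q=O(p^{1/9})$ for every fixed $q$. So the negative part $\sigma^-$ of the marginal of $\sigma$ on $\Lambda$ has negligible mass. For a word $x$ on $\Lambda$, let $\Pi_x$ be the law of a uniformly random shift of its periodic extension. This law is stationary and gives $x$ probability at least $1/(8n)$. Normalize
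\[
\sigma+8n\sum_x\sigma^-(x)\,\Pi_x
\]
to have mass one, and let $\nu$ be its marginal on $\Lambda$. Then $\nu$ is a probability measure with shift-invariant marginals, and $\|\nu-\sigma\|_\Lambda$ is negligible.

Let $\mu$ be the stationary Markov input of order $n$ with the same marginals of length $n+1$ as $\nu$. On $[-n,3n]$, the divergence of $\nu$ from $\mu$ is
\[
\sum_{t=1}^{3n}I_\nu\big(X_t;X_{-n}^{t-n-1}\,\big|\,X_{t-n}^{t-1}\big)\le3n\,I_\nu\big(X_{(-4n,-n]};X_{(0,n]}\,\big|\,X_{(-n,0]}\big).
\]
This is small by Lemma \ref{lem:markov}. By Pinsker's inequality, $\|\mu-\sigma\|_{[-n,3n]}$ is small. Channels contract the $\ell^1$ norm, so with Lemma \ref{lem:fact}(a),
\begin{equation}\label{eq:close}
\|\mu W-Q\|_{(-n,3n]}\quad\text{and}\quad\|\mu W_z-\sigma W_z\|_{(-n,3n]}\quad\text{are small.}
\end{equation}
This gives the first assertion.

For the second, note that $t-Z_t\le-Z_0$ for $t\le0$. So $Y_{-\infty}^0$ is a function of $(Z_{-\infty}^0,X_{-\infty}^{-Z_0})$, and
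\begin{align*}
\bar H(\mu W)&\ge H\big(Y_{2n+1}\,\big|\,Y_1^{2n},Z_{-\infty}^0,X_{-\infty}^{-Z_0}\big)\\
&=\sum_z\pi(z)\,H_{\mu W_z}\big(Y_{2n+1}\,\big|\,Y_{-n+1}^{2n}\big).
\end{align*}
To see the equality, recall that under $W_z$ the outputs up to time $0$ are exactly $X_{-\infty}^{-z}$. The state is Markov, and the input is Markov of order $n$, so the earlier states and inputs can be dropped.

Apply Lemma \ref{lem:markov} to $\mu W_z$, with the intervals $(-n,n]$, $(n,2n]$ and $(2n,3n]$. This is allowed by \eqref{eq:close}. At a small cost, the conditioning can therefore be reduced to $Y_{n+1}^{2n}$. On $(n,2n+1]$, the measures $\mu W_z$ and $\mu W$ differ by at most $2\xi^n$, and $\mu W$ differs from $Q$ by a small amount. Two laws on at most $2^{n+1}$ points at $\ell^1$ distance $\delta\le1/2$ have entropies within $\delta\ln(2^{n+1}/\delta)$ of each other. Up to a small error, the last sum thus equals
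\[
H_Q\big(Y_{2n+1}\,\big|\,Y_{n+1}^{2n}\big)=\bar H(Q).
\]
Choosing $J$ large enough for the given $M$ completes the proof.
\end{IEEEproof}

\end{document}
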